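\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\poly}{poly}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{cor}{Corollary}
\newtheorem{defs}{Definition}

\title{The Price of Universality under Strong Asynchronism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a transmitter that sends one codeword of length $N$ over a discrete memoryless channel, starting at one of $e^{\alpha N}$ equally likely times. Tchamkerten, Chandar, and Wornell reached the largest possible $\alpha$, the synchronization threshold, with a decoder that only needs to know the law of the memoryless idle noise. We ask how far this knowledge can be dispensed with when the idle noise has memory. We assume that the threshold is finite, and we allow a random codebook that is known at both ends and independent of the noise.

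The first result concerns decoders that must decide by the end of the codeword. Call a scheme universal if it is reliable under the memoryless noise and if, under every hidden Markov noise with $e^{\sigma N}$ states, its error probability is within $o(1)$ of that of the best decoder that knows the noise law. Up to boundary points, universal schemes with $e^{rN}$ messages exist if and only if some input distribution $P$ satisfies
$$r+\min\{\alpha,2\sigma\}<I(P)\quad\text{and}\quad r+\alpha<I(P)+D(P_Y\|Q_\star),$$
where $P_Y$ and $Q_\star$ are the output distributions during and outside transmission. For unifilar noise, $2\sigma$ is replaced by $\sigma$. In particular, for hidden Markov noise the threshold falls to the channel capacity $C$ once $\sigma>C/2$.

The second result is an upper bound on $\alpha$ when rate is measured against expected delay, for channels with positive transition probabilities. Under this criterion noise with $O(N)$ states can already make universality costly.

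As an application we treat the binary symmetric channel whose idle symbol is one of its two inputs. Under expected delay, a universal scheme retains at most three quarters of the low-rate asynchronism exponent of this channel.
\end{abstract}

\begin{IEEEkeywords}
Asynchronous communication, hidden Markov source, sequential decoding, synchronization threshold, universal decoding, universal prediction
\end{IEEEkeywords}

\section{Introduction}

Results on detecting a transmission usually assume that the receiver knows the statistics of the channel output when nothing is sent. This assumption carries unusual weight in the model of strong asynchronism of Tchamkerten, Chandar, and Wornell \cite{TCW}. There the idle period is exponentially longer than the codeword, so false alarms are caused by exponentially rare behaviors of the noise. A noise model that is accurate for every other purpose may get these behaviors wrong.

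The decoder of \cite{TCW} combines two tests. One compares the output with the codewords through empirical mutual information. The other compares the output with the noise, and is the only place where a channel statistic is used. The authors therefore call the decoder almost universal. They also report that with the first test alone they could not establish asynchronism exponents above the channel capacity. Polyanskiy \cite{Pol} later showed that, for memoryless noise and with rate counted per codeword symbol, channel independent codes lose nothing. For synchronized channels, universal decoding extends to finite-state models (see, e.g., \cite{Ziv,LZ,FL}), including models whose number of states grows as a small power of the blocklength \cite{EF}. We know of no corresponding result for asynchronous communication in noise with memory.

In this paper we determine how complex an unknown idle noise may be before ignorance of it hurts. With a random codebook, and a decision due by the end of the codeword, the receiver can cope with exponentially many unknown parameters. Coping with $e^{\gamma N}$ parameters requires a gap of $\gamma$ between the mutual information and the rate, or a gap of $\alpha$ if that is smaller. We prove that this gap suffices, and that no code can do with less. When $\gamma$ exceeds the capacity, the largest asynchronism exponent is the capacity itself, so the barrier met in \cite{TCW} is a true limit for such noise. We also show that under the expected delay criterion of \cite{TCW}, universality can fail for noise with only linearly many states.

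Section \ref{model} describes the model and its relation to earlier work. The results are stated in Section \ref{results} and proved in Section \ref{analysis}. Section \ref{conclusion} lists what remains open. We use the method of types \cite{CK} throughout.

\section{Problem formulation and background}\label{model}

The channel $Q$ has finite alphabets $\X$ and $\Y$, capacity $C>0$, and an idle symbol $\star\in\X$. We write $Q_\star=Q(\cdot|\star)$ and always assume that $Q_\star(y)>0$ for all $y$. This is the case of a finite synchronization threshold. For an input distribution $P$, let $P_Y$ be the output distribution, let $I(P)$ be the mutual information, and put
$$D_\star(P)=\sum_xP(x)D(Q(\cdot|x)\|Q_\star)=I(P)+D(P_Y\|Q_\star).$$
Logarithms are natural.

Fix $r\geq0$ and $\alpha>0$, and let $M=\max\{2,\lceil e^{rN}\rceil\}$ and $A=\lceil e^{\alpha N}\rceil$. The codebook $c(1),\ldots,c(M)\in\X^N$ is drawn from an arbitrary joint distribution and revealed to both ends. The message $m$ is uniform on $\{1,\ldots,M\}$ and the starting time $\nu$ is uniform on $\{1,\ldots,A\}$. The idle noise is a $\Y$-valued process $Z_1,Z_2,\ldots$ with law $\mu$. The codebook, $m$, $\nu$, and $Z$ are independent.

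The receiver observes $Y_i=Z_i$ for $i<\nu$ and for $i\geq\nu+N$. The remaining block $W=Y_\nu^{\nu+N-1}$ is the output of the memoryless channel $Q$ when its input is the sent codeword $X=c(m)$. The model of \cite{TCW} is the case $\mu=\mu_\star$, where $\mu_\star$ is i.i.d.\ $Q_\star$. We call $\mu_\star$ the \emph{nominal} noise.

A decoder, which may be randomized, consists of a stopping time $\tau\leq A+N-1$ and a decision $\phi$ based on $Y^\tau$. Its error probability is
$$P_e(\mu)=1-\pr(\phi=m,\ \nu\leq\tau\leq\nu+N-1).$$
An \emph{informed} decoder may depend on $\mu$ and $Q$. We write $P_e^*(\mu)$ for the smallest error probability of an informed decoder with the same random codebook. A \emph{scheme} is a sequence of random codebooks and decoders indexed by $N$.

A \emph{hidden Markov source} with $S$ states is given by an initial distribution and a kernel $K(s',y|s)$, the probability of emitting $y$ and moving from state $s$ to state $s'$. It is \emph{unifilar} if its initial state is fixed and $s'$ is a function of $(s,y)$. Neither stationarity nor irreducibility is required. We denote the two classes, with at most $S$ states, by $\mathcal H(S)$ and $\mathcal U(S)$.

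\begin{defs}
A scheme is \emph{universal} over a sequence of classes $\mathcal N_N$ of noise laws if
$$P_e(\mu_\star)\to0\quad\text{and}\quad\sup_{\mu\in\mathcal N_N}\big(P_e(\mu)-P_e^*(\mu)\big)\to0 .$$
\end{defs}

\begin{defs}
The \emph{universal synchronization threshold} of the classes $\mathcal N_N$ is the supremum of the exponents $\alpha$ for which a universal scheme with $r=0$ exists.
\end{defs}

Let us comment on these definitions. Some noise laws make reliable communication impossible for every decoder, so the scheme is only asked to keep up with the informed one. This competitive viewpoint, like the use of random codebooks, is that of \cite{Ziv,LZ,FL}. The requirement on $\mu_\star$ excludes codebooks so poor that the informed decoder always fails.

For the nominal noise alone the limits are known. The synchronization threshold is
$$\alpha(Q)=\max_xD(Q(\cdot|x)\|Q_\star)$$
by \cite{TCW}. Up to boundary points, $(r,\alpha)$ is achievable if and only if $r<I(P)$ and $r+\alpha<D_\star(P)$ for some $P$ \cite{CTT,Pol}.

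A second notion of rate, $R=\ln M/\ex(\tau-\nu)^+$, is studied in \cite{TCW,TCW13}. There no deadline is imposed and the error event is $\{\phi\neq m\}$. The largest exponent achievable at rate $R$ under nominal noise is denoted $\alpha(R,Q)$. Theorem \ref{thm2} concerns this criterion.

The closest problem outside communication is universal prediction \cite{Sol,MF}. A Bayesian mixture over a model class predicts well at all but a limited number of times, and this number is about the description length of the class. Such a guarantee is not enough here, because a single false alarm is fatal while the number of bad predictions may be exponential in $N$.

\section{Results}\label{results}

Our first result characterizes the pairs $(r,\alpha)$ at which universal schemes exist.

\begin{thm}\label{thm1}
Let $\sigma>0$ and $S=\lceil e^{\sigma N}\rceil$. Put $\gamma=2\sigma$ if $\mathcal N_N=\mathcal H(S)$, and $\gamma=\sigma$ if $\mathcal N_N=\mathcal U(S)$. Define
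$$C(\alpha,\gamma)=\max_P\min\big\{I(P)-\min\{\alpha,\gamma\},\ D_\star(P)-\alpha\big\}.$$
\begin{enumerate}
\item If $r<C(\alpha,\gamma)$, there is a universal scheme. Its decoding rule does not depend on $Q$, and uniformly over $\mu\in\mathcal N_N$,
$$P_e(\mu)\leq P_e^*(\mu)+O\Big(\frac{\ln N}{\sqrt N}\Big).$$
\item If $r>C(\alpha,\gamma)$, then for every scheme with $P_e(\mu_\star)\to0$ there are $\mu_N\in\mathcal N_N$ such that
$$P_e^*(\mu_N)\to0\quad\text{and}\quad P_e(\mu_N)\to1 .$$
This holds even if the decoder of the scheme knows $Q$.
\end{enumerate}
\end{thm}

In both classes $\gamma$ is the exponent of the number of free parameters. Compared with the nominal case, the constraint involving $D_\star$ is unchanged. The whole price of universality is paid in the mutual information constraint.

\begin{cor}
With $\gamma$ as in Theorem \ref{thm1}, the universal synchronization threshold equals
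$$\max_{P:\,I(P)\geq\gamma}D_\star(P)\quad\text{if }\gamma<C,\qquad\text{and}\qquad C\quad\text{if }\gamma>C .$$
\end{cor}

\begin{proof}[Proof of the Corollary]
Let $P^*$ achieve capacity, so that $D_\star(P^*)\geq C$. If $\gamma>C$, then $C(\alpha,\gamma)$ is positive for $\alpha<C$ and negative for $\alpha>C$.

If $\gamma<C$, the displayed maximum is at least $C$. For any larger $\alpha$ we have $\min\{\alpha,\gamma\}=\gamma$, and hence $C(\alpha,\gamma)<0$. For any smaller $\alpha$, mixing a maximizer with a little of $P^*$ gives a $P$ with $I(P)>\gamma$ and $D_\star(P)>\alpha$, and hence $C(\alpha,\gamma)>0$.
\end{proof}

The universal threshold tends to $\alpha(Q)$ as $\gamma\downarrow0$, and to $C+D(P_Y^*\|Q_\star)$ as $\gamma\uparrow C$. It therefore jumps at $\gamma=C$, unless $Q_\star$ is the capacity achieving output distribution $P_Y^*$.

The random codebook in Theorem \ref{thm1} cannot be replaced by a fixed one.

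\begin{prop}\label{fixed}
For every scheme with deterministic codebooks and $P_e(\mu_\star)\to0$, there are hidden Markov sources $\mu_N$ with $O(N)$ states such that $P_e^*(\mu_N)\to0$ and $\liminf P_e(\mu_N)>0$.
\end{prop}

We turn to the expected delay criterion, and assume that all transition probabilities of $Q$ are positive. Define the Chernoff exponent and the zero-rate sphere packing exponent of a composition $P$ by
\begin{align*}
E_c(P)&=\min_{V}\max\{D(V\|Q|P),\,D(V\|Q_\star|P)\},\\
E_{sp}(P)&=\min_q\sum_xP(x)D(q\|Q(\cdot|x)).
\end{align*}
Here $V$ ranges over channels from $\X$ to $\Y$, and $q$ over distributions on $\Y$. The dual form of the first exponent is
$$E_c(P)=\max_{0\leq s\leq1}\sum_xP(x)\psi_x(s),\qquad\psi_x(s)=-\ln\sum_yQ(y|x)^sQ_\star(y)^{1-s},$$
so $E_c$ is maximized by a point mass. The bounds of \cite[Theorems 2 and 3]{TCW13} then give
\begin{equation}\label{lowrate}
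\lim_{R\downarrow0}\alpha(R,Q)=\max_PE_c(P).
\end{equation}

\begin{thm}\label{thm2}
Suppose that $Q(y|x)>0$ for all $x,y$, and that
$$\alpha>\alpha_u(Q)\triangleq\max_P\min\{E_c(P),E_{sp}(P)\}.$$
Consider any scheme, with any $M\geq2$, that under $\mu_\star$ satisfies
\begin{equation}\label{quick}
\pr(\phi\neq m)\to0\quad\text{and}\quad\ex(\tau-\nu)^+=O(N).
\end{equation}
Then there are hidden Markov sources $\mu_N$ with $O(N)$ states under which the scheme has $\liminf\pr(\phi\neq m)>0$, while an informed decoder with the same codebook satisfies \eqref{quick}.
\end{thm}

A scheme that is reliable under $\mu_\star$ has positive rate $R$ exactly when $\ln M$ and the expected delay are both of order $N$.\footnote{Reliability forces $\ln M=O(N)$. It also forces a delay at least linear in $N$, as one sees by applying Lemma \ref{spectrum} to the codewords truncated to a small fraction of their length.} Hence, above $\alpha_u(Q)$, every scheme of positive rate is unreliable under some noise for which an informed decoder keeps a positive rate.

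A sphere packing exponent appears in the achievability bound of \cite[Theorem 2]{TCW}, and is absent from the later bound of \cite{TCW13}. Theorem \ref{thm2} shows that universal schemes cannot avoid it. If a single input maximizes $\max_s\psi_x(s)$, then $\alpha_u(Q)$ is strictly smaller than \eqref{lowrate}, because $E_{sp}$ vanishes at point masses.

\subsection*{Example: the binary symmetric channel}

Let the crossover probability be $\varepsilon\in(0,1/2)$, let $\star=0$, and write $p=P(1)$. Then $D_\star(P)=p\,\alpha(Q)$. For hidden Markov noise, the universal threshold decreases from $\alpha(Q)$ to $\alpha(Q)/2$ as $\sigma$ increases from $0$ to $C/2$, and then drops to $C$. For $\varepsilon=0.1$ these three values are about $1.758$, $0.879$, and $0.368$.

For the expected delay criterion, put $\lambda=\frac12\ln\frac{1-\varepsilon}{\varepsilon}$. Then
$$\psi_1(s)=\ln\cosh\lambda-\ln\cosh((2s-1)\lambda),\qquad E_c(P)=p\,\psi_1(1/2),\qquad E_{sp}(P)=\psi_1(p).$$
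Since $(\ln\cosh x)/x^2$ decreases for $x>0$, we have $\psi_1(p)\leq4p(1-p)\psi_1(1/2)$. The maximum of $\min\{p,4p(1-p)\}$ is $3/4$. Therefore, for every $\varepsilon$,
$$\alpha_u(Q)\leq\frac34\lim_{R\downarrow0}\alpha(R,Q).$$

\subsection{Coding for unknown noise}\label{coding}

Say that a class of noise laws has \emph{redundancy at most $L$}, where $L\geq1$, if there is a process law $\bar\mu$, positive on all finite strings, such that
\begin{equation}\label{dom}
\bar\mu(z^n)\geq e^{-L}\mu(z^n)
\end{equation}
for all $\mu$ in the class, all $n\leq A+N-1$, and all $z^n$. Both classes of Theorem \ref{thm1} have redundancy at most $\poly(N)e^{\gamma N}$ (Lemma \ref{mixture}).

For $c\in\X^N$ and $w\in\Y^N$, let $\hat I(c;w)$ be the mutual information of their joint type, and let
$$\hat Q(w|c)=\max_V\prod_{i=1}^NV(w_i|c_i).$$
Put
$$\kappa=(N+1)^{|\X||\Y|},\qquad\Gamma=N^3\kappa^2ML,\qquad\Theta=N\kappa AM .$$
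All symbols of all codewords are drawn i.i.d.\ from a distribution $P$. For $1\leq t\leq A$, message $m'$ \emph{passes at $t$} if the window $w=Y_t^{t+N-1}$ satisfies
\begin{align}
N\hat I(c(m');w)&\geq\ln\Gamma,\label{test1}\\
\hat Q(w|c(m'))&\geq\Theta\,\bar\mu(w|Y^{t-1}).\label{test2}
\end{align}
The decoder stops at the end of the first window at which some message passes, and declares such a message. If none ever passes, it decides arbitrarily at time $A+N-1$.

This rule is modeled on the two tests of \cite{TCW}. Indeed, if $\bar\mu=\mu_\star$, then \eqref{test2} is a threshold test on the sum of $\hat I$ and the divergence of the type of $w$ from $Q_\star$. What is new is the role of \eqref{test1}. The mixture $\bar\mu$ learns the noise as it goes, and it may be badly wrong on about $NL$ windows. Since the codebook is independent of the noise, each of these windows survives \eqref{test1} with probability at most $M\kappa/\Gamma$. So with high probability no learning mistake becomes a false alarm.

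\subsection{Noise that cannot be learned in time}

The converse uses noise that occasionally emits a \emph{decoy}, a block that resembles the output of a random codeword. The only place where a decoy can occur is determined, through a secret table, by the preceding noise symbols. An informed decoder looks up that place and ignores it. An uninformed decoder learns at most one table entry per decoy. If the table has many more entries than there are decoys, then almost every decoy arrives without warning. Once there are more than $e^{N(I(P)-r)}$ decoys, one of them is taken for a codeword.

A unifilar source needs about one state per table entry. A hidden Markov source can store the table in its transitions, which explains the factor $2$ in Theorem \ref{thm1}.

\section{Analysis}\label{analysis}

We prove the converse part of Theorem \ref{thm1}, then its direct part, and finally Proposition \ref{fixed} and Theorem \ref{thm2}. We write $\hat P_c$ for the type of $c$, and $\rho=\max_yQ_\star(y)<1$.

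Let $\mu_t(w)$ be the conditional probability, under $\mu$, that $Z_t^{t+N-1}=w$ given $Z^{t-1}$. Define
$$\Lambda=\frac{Q(W|X)}{\mu_\nu(W)}\in(0,\infty].$$
Both parts of Theorem \ref{thm1} use the following change of measure bound, which is in the style of \cite{VH,Pol}.

\begin{lem}\label{spectrum}
For every random codebook, decoder, noise law $\mu$, and $\theta>0$,
$$1-P_e(\mu)\leq\pr(\Lambda>\theta)+\frac{\theta N}{AM}.$$
\end{lem}

\begin{proof}
Condition on the codebook and on the random bits of the decoder. Let $\mathcal D_{t,m}\subset\Y^{t+N-1}$ be the set of strings on which the decoder stops in $[t,t+N-1]$ and declares $m$. Any sequence has prefixes in at most $N$ of these sets. Hence, for any noise law,
\begin{equation}\label{pack}
\sum_{t,m}\pr(Z^{t+N-1}\in\mathcal D_{t,m})\leq N .
\end{equation}
When message $m$ starts at time $t$, an output $(z^{t-1},w)$ with $\Lambda\leq\theta$ has probability $\mu(z^{t-1})Q(w|c(m))\leq\theta\mu(z^{t-1},w)$. Sum this over $\mathcal D_{t,m}$, average over $t$ and $m$, and use \eqref{pack}.
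\end{proof}

\begin{prop}[Converse]
Part 2 of Theorem \ref{thm1} holds.
\end{prop}

\begin{proof}
Choose $\delta>0$ such that $\delta<\min\{\alpha,\gamma\}$ and $3\delta\leq r-C(\alpha,\gamma)$. Put
$$g=\min\{\alpha,\gamma\}-\delta,\qquad s=\frac g2+\frac\delta4,\qquad p=e^{N(g-\alpha)}.$$
Then $g<2s<\gamma$ and $p\leq e^{-\delta N}$.

\emph{Step 1: the composition of the codewords.}
By the choice of $\delta$, every $P$ satisfies $D_\star(P)\leq r+\alpha-3\delta$ or $I(P)\leq r+g-2\delta$. Under $\mu_\star$, and given $X=c$, the variable $\ln\Lambda$ is a sum of $N$ independent bounded terms with total mean $ND_\star(\hat P_c)$. Lemma \ref{spectrum} with $\theta=e^{N(r+\alpha-\delta)}$, together with $P_e(\mu_\star)\to0$, gives $\pr(\Lambda>\theta)\to1$. By Chebyshev's inequality, the first alternative therefore holds for $\hat P_X$ with vanishing probability. Thus
\begin{equation}\label{lowinfo}
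\pr\big(I(\hat P_X)\leq r+g-2\delta\big)\to1 .
\end{equation}

Let $\bar q$ be the uniform mixture of the product laws $P_Y^N$, over all types $P$ of length $N$. Given $X=c$ with type $P$,
$$\ln\frac{Q(W|c)}{\bar q(W)}\leq\ln\kappa+\sum_{i=1}^N\ln\frac{Q(W_i|c_i)}{P_Y(W_i)} .$$
The sum has mean $NI(P)$. Its terms are independent, and they are $O(\ln N)$ in absolute value because $P(c_i)\geq1/N$. So \eqref{lowinfo} and Chebyshev's inequality give
\begin{equation}\label{close}
\pr\big(Q(W|X)>\theta'\bar q(W)\big)\to0,\qquad\text{where }\theta'=e^{N(r+g-\delta)}.
\end{equation}

\emph{Step 2: the noise.}
Let $\ell=\lceil sN/\ln(1/\rho)\rceil$. The \emph{label} of a string in $\Y^\ell$ is its shortest prefix whose $Q_\star$-probability is at most $e^{-sN}$. This is Tunstall's parsing \cite{Tun}. The labels form a complete prefix-free set. Each has probability between $e^{-sN}\min_yQ_\star(y)$ and $e^{-sN}$, so there are $O(e^{sN})$ labels.

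Let $F$ be a table that assigns an offset in $\{1,\ldots,N^2\}$ to each pair of labels. Divide time into blocks, each made of two \emph{tags} of length $\ell$ followed by a \emph{field} of length $N^2+N-1$. Start from an i.i.d.\ $Q_\star$ sequence $Z'$, and let $a_j,b_j$ be the labels of the two tags of block $j$. The \emph{slot} of block $j$ consists of the $N$ consecutive field positions that begin at offset $F(a_j,b_j)$.

For each block draw, independently of everything else, a Bernoulli($p$) variable $\xi_j$ and a decoy $V_j\sim\bar q$. If $\xi_j=1$, overwrite the slot with $V_j$. Call the resulting sequence $Z$, and its law $\mu_F$.

\emph{Step 3: the number of states.}
A slot has law $(1-p)Q_\star^N+p\bar q$. This law is exchangeable, so the conditional law of the next symbol in a slot depends only on the letter counts so far. A field can therefore be generated by a unifilar source whose state holds the position, the offset, and these counts. This takes $\poly(N)$ states.

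During the tags, a unifilar source stores the position and the parts of the two labels emitted so far. This takes $\poly(N)e^{2sN}$ states.

A hidden Markov source instead draws $a_j$ at the start of the first tag, emits it, and completes the tag with i.i.d.\ symbols. At the start of the second tag it draws $b_j$. In the same transition it replaces $a_j$ in its state by $(b_j,F(a_j,b_j))$, and it then emits the second tag like the first. This takes $\poly(N)e^{sN}$ states.

Since $2s<\gamma$, in either case $\mu_F\in\mathcal N_N$ for all $F$ once $N$ is large.

\emph{Step 4: the informed decoder.}
A decoder that knows $F$ reads the tags, replaces each slot by fresh i.i.d.\ $Q_\star$ symbols, and feeds the result to the decoder of the scheme. This operation is causal, and it turns $Z$ into an i.i.d.\ $Q_\star$ sequence. Unless the transmission overlaps a tag or a slot, the decoder of the scheme therefore receives an output of the nominal channel. A block has length at least $N^2$, and only $O(N)$ starting times per block cause an overlap. Hence, uniformly in $F$,
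$$P_e^*(\mu_F)\leq P_e(\mu_\star)+O(1/N)\to0 .$$

\emph{Step 5: the decoder of the scheme.}
Now draw the entries of $F$ independently and uniformly. Call a time $t$ \emph{admissible} if it lies at some offset $d\leq N^2$ in the field of some block $j$. The time $\nu$ is admissible with probability $1-O(1/N)$.

Fix such a $t$. Let $\Pi_t\in\Y^{t-1}$ be the string that agrees with $Z$ before block $j$ and with $Z'$ inside block $j$. Let $\mathcal F_j$ be the event that $(a_j,b_j)\neq(a_i,b_i)$ for every $i<j$ with $\xi_i=1$. By the union bound,
$$\pr(\mathcal F_j^c)\leq Ap\,e^{-2sN}\leq2e^{-\delta N/2}.$$

Both $\Pi_t$ and $\mathcal F_j$ are determined by $Z'$, the pairs $(\xi_i,V_i)$ with $i<j$, and the entries $F(a_i,b_i)$ with $i<j$ and $\xi_i=1$. Given these variables, on $\mathcal F_j$ the entry $F(a_j,b_j)$ is still uniform, and $(\xi_j,V_j)$ is independent of all of them. If $\xi_j=1$ and $F(a_j,b_j)=d$, then $Z^{t+N-1}=(\Pi_t,V_j)$.

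Condition on the codebook and on the random bits of the decoder, and define $\mathcal D_{t,m}$ as in Lemma \ref{spectrum}. The preceding paragraph gives
\begin{equation}\label{fa}
\pr(Z^{t+N-1}\in\mathcal D_{t,m})\geq\frac p{N^2}\,\pr\big(\mathcal F_j,\ (\Pi_t,V_j)\in\mathcal D_{t,m}\big).
\end{equation}
Suppose next that message $m$ starts at time $t$. We have $Z^{t-1}=\Pi_t$ unless $\xi_j=1$. The block $W\sim Q(\cdot|c(m))$ is independent of the noise. Changing its law to $\bar q$ shows that the probability of success is at most
$$p+\pr(\mathcal F_j^c)+\pr\big(Q(W|c(m))>\theta'\bar q(W)\big)+\theta'\,\pr\big(\mathcal F_j,\ (\Pi_t,V_j)\in\mathcal D_{t,m}\big).$$
Average over $t$, $m$, the codebook, and the random bits. Using \eqref{close}, \eqref{fa}, and \eqref{pack}, we obtain
$$1-\ex_FP_e(\mu_F)\leq o(1)+\frac{\theta'N^3}{pAM}\leq o(1)+N^3e^{-\delta N}.$$
Hence $P_e(\mu_F)\to1$ along some sequence of tables.
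\end{proof}

The direct part starts from a standard mixture bound (compare \cite{LN,MF}), which is proved in the Appendix.

\begin{lem}\label{mixture}
The class $\mathcal H(S)$ has redundancy at most $\ln S+S^2|\Y|\ln(A+N)$. The class $\mathcal U(S)$ has redundancy at most $(1+S|\Y|)\ln S+S|\Y|\ln(A+N)$.
\end{lem}

Consider the scheme of Section \ref{coding} and any $\mu$ that satisfies \eqref{dom}. Two facts follow from the method of types. First, each conditional type contributes at most $1$ to $\sum_w\hat Q(w|c)$. Second, for fixed $w$, a random codeword has a given joint type with $w$ with probability at most $e^{-N\hat I}$. Thus, for all $c$, $w$, and $m'$,
\begin{equation}\label{types}
\sum_w\hat Q(w|c)\leq\kappa,\qquad\pr\big(N\hat I(c(m');w)\geq\ln\Gamma\big)\leq\frac\kappa\Gamma .
\end{equation}

Let $\bar\mu_t(w)=\bar\mu(w|Z^{t-1})$, and measure the prediction error by
$$h_t(w)=\Big(\sqrt{\mu_t(w)}-\sqrt{\bar\mu_t(w)}\Big)^2 .$$
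From $(a+b)^2\leq2a^2+2b^2$ we get
\begin{equation}\label{point}
\mu_t\leq2\bar\mu_t+2h_t,\qquad\bar\mu_t\leq2\mu_t+2h_t .
\end{equation}
We bound the total prediction error by the argument of Solomonoff \cite{Sol}. The squared Hellinger distance $\sum_wh_t(w)$ is at most $D(\mu_t\|\bar\mu_t)$. When $t$ runs over one residue class modulo $N$, the windows are disjoint and consecutive. By the chain rule, the sum of $\ex D(\mu_t\|\bar\mu_t)$ over this class is at most the divergence between $\mu$ and $\bar\mu$ on $A+N-1$ symbols. By \eqref{dom} this divergence is at most $L$. Adding the $N$ classes gives
\begin{equation}\label{total}
\sum_{t=1}^A\ex\sum_wh_t(w)\leq NL .
\end{equation}

Let $\mathcal E_1$ be the event that some message passes at some $t\leq\nu-N$, or that a message other than $m$ passes at some $t$ with $\nu-N<t\leq\nu$. Let $\mathcal E_2$ be the event that $m$ does not pass at $\nu$. If neither occurs, the decoder stops in $[\nu,\nu+N-1]$ and declares $m$.

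\begin{lem}[false-alarm]\label{false}
$\pr(\mathcal E_1)\leq5/N$.
\end{lem}

\begin{proof}
Given $m$, the other codewords are independent of the output. By \eqref{types}, the second part of $\mathcal E_1$ has probability at most $NM\kappa/\Gamma\leq1/N$.

The first part only involves noise. Let $\chi_{t,m'}(w)$ be the indicator that \eqref{test1} and \eqref{test2} hold for message $m'$, window $w$, and past $Z^{t-1}$. By the union bound and \eqref{point}, the first part has probability at most
$$\sum_{t,m'}\ex\sum_w\mu_t(w)\chi_{t,m'}(w)\leq2\sum_{t,m'}\ex\sum_w\bar\mu_t(w)\chi_{t,m'}(w)+2\sum_{t,m'}\ex\sum_wh_t(w)\chi_{t,m'}(w).$$
By \eqref{test2} and \eqref{types}, the first term on the right is at most $2AM\kappa/\Theta=2/N$. In the second term, $h_t$ is independent of the codebook. By \eqref{test1}, \eqref{types}, and \eqref{total}, that term is at most $2M(\kappa/\Gamma)NL\leq2/N$.
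\end{proof}

\begin{lem}[miss]\label{miss}
$$\pr(\mathcal E_2)\leq\pr\big(N\hat I(X;W)<\ln\Gamma\big)+\pr(\Lambda<4\Theta)+\frac4N .$$
\end{lem}

\begin{proof}
Suppose that the sent message satisfies \eqref{test1} at $\nu$ but not \eqref{test2}. By \eqref{point},
$$Q(W|X)\leq\hat Q(W|X)<2\Theta\mu_\nu(W)+2\Theta h_\nu(W).$$
So either $\Lambda<4\Theta$ or $Q(W|X)<4\Theta h_\nu(W)$. The probability that the latter inequality holds together with \eqref{test1} is
$$\frac1A\sum_t\ex\sum_{c,w}P^N(c)Q(w|c)\,\one\{Q(w|c)<4\Theta h_t(w)\}\,\one\{N\hat I(c;w)\geq\ln\Gamma\}.$$
Replace $Q(w|c)$ by its upper bound $4\Theta h_t(w)$, sum over $c$ using \eqref{types}, and apply \eqref{total}. The result is at most
$$\frac{4\Theta}A\cdot\frac\kappa\Gamma\cdot NL=\frac4N .\qedhere$$
\end{proof}

The threshold $4\Theta$ exceeds by a polynomial factor the one that Lemma \ref{spectrum} imposes on an informed decoder. The next lemma, proved in the Appendix, shows that this factor is harmless for every noise law.

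\begin{lem}\label{spread}
Suppose that the codeword symbols are i.i.d.\ $P$, where $P$ has full support. Then, uniformly over all noise laws and all bounded intervals $J$,
$$\pr(\ln\Lambda\in J)=O\Big(\frac{1+|J|}{\sqrt N}\Big).$$
\end{lem}

\begin{prop}[Achievability]
Part 1 of Theorem \ref{thm1} holds.
\end{prop}

\begin{proof}
By continuity there is a $P$ of full support with $r+\min\{\alpha,\gamma\}<I(P)$ and $r+\alpha<D_\star(P)$.

Suppose first that $\gamma<\alpha$, and take $\bar\mu$ and $L$ from Lemma \ref{mixture}. Then $\frac1N\ln\Gamma\to r+\gamma<I(P)$, so the first term in Lemma \ref{miss} is exponentially small. Lemmas \ref{false} and \ref{miss} give, uniformly over the class,
\begin{equation}\label{main}
P_e(\mu)\leq\pr(\Lambda<4\Theta)+O(1/N).
\end{equation}
Lemma \ref{spectrum}, applied to informed decoders with $\theta=AM/N^2$, gives
$$\pr(\Lambda\leq AM/N^2)\leq P_e^*(\mu)+1/N .$$
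The logarithms of $AM/N^2$ and $4\Theta$ differ by $O(\ln N)$. By Lemma \ref{spread}, $P_e(\mu)\leq P_e^*(\mu)+O(\ln N/\sqrt N)$.

The nominal noise belongs to the class. Under it, $\frac1N\ln\Lambda\to D_\star(P)$ in probability, while $\frac1N\ln\Theta\to r+\alpha<D_\star(P)$. Hence $P_e(\mu_\star)\to0$ by \eqref{main}.

Suppose now that $\gamma\geq\alpha$. Put $L=A$ in the definition of $\Gamma$, and omit \eqref{test2}. By \eqref{types}, $\pr(\mathcal E_1)\leq(A+N)M\kappa/\Gamma=O(1/N)$ for every noise law. Since $\frac1N\ln\Gamma\to r+\alpha<I(P)$, the probability of $\mathcal E_2$ is exponentially small. So $P_e(\mu)=O(1/N)$ for every $\mu$.
\end{proof}

The two remaining results need only one decoy. Let $k=O(N)$ be the smallest integer with $(A+N)\rho^{k-N}\leq1/A$, and let $\mathcal I=\{k+1,\ldots,\lfloor A/4\rfloor\}$. For large $N$ we have $|\mathcal I|\geq A/8$.

\begin{lem}[one decoy]\label{decoy}
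Fix a scheme and product distributions $V_N$ on $\Y^N$. Feed the decoder with nominal noise in which the $N$ symbols starting at a uniformly chosen $t\in\mathcal I$ are replaced by an independent sample from $V_N$. Suppose that the probability $\beta_N$ that it stops by time $A/2$ satisfies $\liminf\beta_N>0$.

Then there are hidden Markov sources $\mu_N$ with $O(N)$ states under which $\liminf\pr(\tau<\nu)>0$. Moreover, there are informed decoders for $\mu_N$ with the following properties. Their error probability, in either sense, vanishes if that of the scheme vanishes under $\mu_\star$. Their expected delay is $O(N+\Delta)$, where $\Delta$ is the expected delay of the scheme under $\mu_\star$.
\end{lem}

\begin{proof}
Let $T$ be geometric with mean $A$. For $u\in\Y^k$, let $\mu_u$ be the source that emits nominal noise before time $T$, then $u$, then a decoy drawn from $V_N$, and then nominal noise forever. It needs at most $k+N+2$ states.

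Draw $u$ from $Q_\star^k$. Averaged over $u$, the noise is nominal except for a decoy that starts at $T+k$. For $t\in\mathcal I$ we have $\pr(T+k=t)\geq3/(4A)$, and also $\pr(\nu>A/2)\geq1/2$. So the average of $\pr(\tau<\nu)$ over $u$ is at least $\beta_N/32$.

The informed decoder waits for the first appearance of $u$ in the output, and replaces the next $N$ outputs by fresh nominal noise. It feeds the resulting sequence to the decoder of the scheme. Let $Z'$ be the noise with its decoy replaced by these fresh symbols. Averaged over $u$, the sequence $Z'$ is i.i.d.\ $Q_\star$ and independent of $T$. The decoder of the scheme receives the nominal channel output built on $Z'$, except in two cases.
\begin{itemize}
\item The transmission overlaps the planted copy of $u$ or the decoy. This has probability $O(N/A)$.
\item The string $u$ appears in the output $d\geq1$ steps before its planted position. Then $Z'_i=Z'_{i+d}$ for at least $k-N$ indices $i$, which are determined by $T$, $\nu$, and $d$. Revealing $Z'$ from right to left shows that this has probability at most $\rho^{k-N}$. At most $A+N$ values of $d$ matter, so the total probability is at most $1/A$.
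\end{itemize}
All delays are at most $A+N$. On average over $u$, the informed decoder therefore adds $O(N/A)$ to each nominal error probability and $O(N)$ to the nominal delay.

Choose $b>0$ with $\beta_N\geq64b$ for large $N$. The strings $u$ with $\pr(\tau<\nu\,|\,u)\geq b$ have total probability at least $b$. By Markov's inequality, for one of them the two informed error probabilities and the informed delay are all at most $4/b$ times their averages. Take $\mu_N=\mu_u$ for this $u$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{fixed}]
Choose a message $m_0$ whose conditional error probability under $\mu_\star$ is at most $P_e(\mu_\star)$. Let $V_N=Q(\cdot|c(m_0))$. Then $\beta_N\geq1-8P_e(\mu_\star)$ for large $N$, and Lemma \ref{decoy} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Choose $\delta>0$ with $\alpha_u(Q)\leq\alpha-3\delta$, and let $\Delta=O(N)$ be the nominal expected delay. A decision made before $\nu$ is independent of the message. Hence, under any noise,
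\begin{equation}\label{early}
\pr(\phi\neq m)\geq\tfrac12\,\pr(\tau<\nu).
\end{equation}
Let $\tau_0$ be the stopping time of the decoder on nominal noise $Z$ with no transmission. Under $\mu_\star$ we have $\pr(\tau<\nu)\geq\frac12\pr(\tau_0\leq A/2)$. So \eqref{quick} and \eqref{early} give $\pr(\tau_0\leq A/2)\to0$.

For a distribution $V$ on $\Y^N$, feed the decoder with nominal noise whose $N$ symbols starting at $t$ are replaced by a sample from $V$. Let $s_t(V)$ be the probability, given the codebook, that it stops after time $t+A/4$. By Markov's inequality,
\begin{equation}\label{late}
\ex\sum_{t=1}^As_t(Q(\cdot|X))\leq4\Delta .
\end{equation}

\emph{Step 1: the Chernoff constraint.}
This step adapts the corresponding constraint of \cite[Theorem 3]{TCW13} to random codebooks. Given $X=c$, put
$$f(w)=\min\Big\{1,\frac{Q(w|c)}{Q_\star^N(w)}\Big\},\qquad G=\sum_{t\leq A/4}f(Z_t^{t+N-1}).$$
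Restrict the sum below to one conditional type, obtained by rounding the minimizer in the definition of $E_c(\hat P_c)$. This gives, uniformly in $c$,
$$\ex f(Z^N)=\sum_w\min\{Q_\star^N(w),Q(w|c)\}\geq e^{-N(E_c(\hat P_c)+o(1))}.$$
The terms of $G$ lie in $[0,1]$, and terms at distance $N$ or more are independent. So, given $X=c$, the variance of $G$ is at most $2N$ times its mean. If $E_c(\hat P_c)\leq\alpha-\delta$, then Chebyshev's inequality gives $G\geq e^{\delta N/2}$ with probability $1-o(1)$.

Since $Q(w|c)\geq f(w)Q_\star^N(w)$, the left side of \eqref{late} is at least $\ex[G\,\one\{\tau_0>A/2\}]$. Therefore
$$4\Delta\geq e^{\delta N/2}\Big(\pr\big(E_c(\hat P_X)\leq\alpha-\delta\big)-o(1)\Big).$$
It follows that $E_c(\hat P_X)>\alpha-\delta$ with probability tending to one. By the definition of $\alpha_u(Q)$, in that case $E_{sp}(\hat P_X)\leq\alpha-3\delta$.

\emph{Step 2: a decoy that forces a stop.}
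As $Q$ is positive, $D(q\|Q(\cdot|x))$ is uniformly continuous in $q$. So there is a finite set of distributions $q$, independent of $N$, that attains $E_{sp}(P)$ within $\delta$ for every $P$. By Step 1, for some $q=q_N$ in this set the event
$$\mathcal G=\Big\{\sum_x\hat P_X(x)D(q\|Q(\cdot|x))\leq\alpha-2\delta\Big\}$$
has probability bounded away from zero.

Fix a codeword $c$ for which $\mathcal G$ holds, and draw $w$ from $q^N$. By Chebyshev's inequality, $q^N(w)\leq e^{N(\alpha-\delta)}Q(w|c)$ except with probability $o(1)$, uniformly in $c$. Hence, on $\mathcal G$,
$$s_t(q^N)\leq o(1)+e^{N(\alpha-\delta)}s_t(Q(\cdot|X)).$$
For $t$ uniform on $\mathcal I$, \eqref{late} now gives
$$\ex[\one_{\mathcal G}\,s_t(q^N)]\leq o(1)+32\Delta e^{-\delta N}\to0 .$$
Take $V_N=q^N$ in Lemma \ref{decoy}. Since $t+A/4\leq A/2$ on $\mathcal I$,
$$\beta_N\geq\ex[1-s_t(q^N)]\geq\pr(\mathcal G)-o(1).$$
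The lemma and \eqref{early} complete the proof.
\end{proof}

\section{Concluding remarks}\label{conclusion}

With a random codebook and a decision due by the end of the codeword, an asynchronous receiver can learn noise with exponentially many parameters while it waits. Theorem \ref{thm1} gives the exact amount of rate that must be set aside for this purpose. Its direct part uses nothing about the class beyond \eqref{dom}. It therefore also applies to any family of $\exp(e^{\gamma N})$ noise laws, by taking $\bar\mu$ to be the uniform mixture of these laws and $\mu_\star$.

Several questions remain. Theorem \ref{thm2} is only an upper bound. We do not know whether $\alpha_u(Q)$ can be approached at low rates by a scheme that copes with all hidden Markov noise with $O(N)$ states. One difficulty is that, without a deadline, an informed decoder can also use the noise that follows the transmission.

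Markov noise of order $\eta N$ is unifilar with $|\Y|^{\eta N}$ states, up to a constant factor, so the direct part of Theorem \ref{thm1} covers it with $\gamma=\eta\ln|\Y|$. Our converse does not apply to this smaller class, and its critical order is open.

Finally, we have ignored computation. It would be of interest to know how much of the region of Theorem \ref{thm1} remains when the receiver cannot afford to evaluate the mixture $\bar\mu$.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{mixture}]
Let $\pi$ be uniformly distributed on the simplex with $B$ coordinates. Let $n_1,\ldots,n_B$ be counts whose sum $n$ is at most $A+N-1$. For every probability vector $\pi'$,
\begin{equation}\label{laplace}
\ex\prod_b\pi_b^{n_b}=\binom{n+B-1}{B-1}^{-1}\binom n{n_1,\ldots,n_B}^{-1}\geq(A+N)^{-B}\prod_b(\pi'_b)^{n_b}.
\end{equation}
The inequality holds because the first binomial coefficient is at most $(n+1)^{B}$, and because a multinomial probability is at most one.

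For $\mathcal H(S)$, let $\bar\mu$ be the output law when the initial state is uniform and the $S$ rows $K(\cdot,\cdot|s)$ are independent and uniform. Fix a sequence of states and outputs, and apply \eqref{laplace} to each row with $B=S|\Y|$. The probability of this sequence under the mixture is at least $S^{-1}(A+N)^{-S^2|\Y|}$ times its probability under any source in the class. Summing over the state sequences gives \eqref{dom}.

For $\mathcal U(S)$, choose the initial state and the next-state function uniformly among the $S^{1+S|\Y|}$ possibilities. Choose the $S$ emission distributions independently and uniformly, and apply \eqref{laplace} to each with $B=|\Y|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{spread}]
Since $C>0$, some input $x_0$ has $Q(\cdot|x_0)\neq Q_\star$. So some output $y_0$ has $Q(y_0|x_0)>Q_\star(y_0)>0$. Except with exponentially small probability, $y_0$ occurs at least $NP_Y(y_0)/2$ times in $W$.

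Condition on $\nu$, on $Z$, and on such a $W$. This fixes $\mu_\nu(W)$. If it is zero, then $\ln\Lambda\notin J$. Otherwise $\ln\Lambda$ equals a constant plus $\sum_i\ln Q(W_i|X_i)$. The $X_i$ are conditionally independent, and $X_i$ has law $P(\cdot)Q(W_i|\cdot)/P_Y(W_i)$.

Condition further on those $X_i$ with $W_i\neq y_0$. The remaining terms are i.i.d.\ and bounded, and their law depends only on $P$ and $Q$. Their variance is positive, because $x_0$ and $\star$ both have positive conditional probability. There are at least $NP_Y(y_0)/2$ of them. By the Berry--Esseen theorem \cite[Chapter XVI]{Fel}, their sum falls in any given interval of length $|J|$ with probability $O((1+|J|)/\sqrt N)$.
\end{proof}

\end{document}
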